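\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\ip[2]{\langle#1,#2\rangle}
\newcommand{\topk}{\mathrm{top}_k}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\amax}{\alpha_{\max}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Sharp Scaling Thresholds for Compressed SGD\\ with Armijo Step-Size Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) with top-$k$ compression, memory feedback and Armijo step-size search is known to converge on convex, smooth, interpolating problems in dimension $d$ when the Armijo step is scaled by a factor $a<\sigma k/(2d-k)$, where $\sigma$ is the Armijo parameter. This result, like the recent tight analyses of error feedback, uses only the fact that top-$k$ is contractive. We show that the memory, once its coordinates are sorted, is a delay line of length $\lceil d/k\rceil$. This gives the $O(1/T)$ rate for every $a<2\sigma/\lceil d/k\rceil$, and improves both the range of $a$ and the optimized bound by a factor approaching four. When $k$ divides $d$, we determine the exact threshold on $a$ for arbitrary sample orders, for all values of the search parameters. Under uniform sampling, our threshold is exact for constant step-sizes, and is within a factor $1/(1-\sigma)$ of optimal when the smoothness constant is unknown. For strongly convex objectives we obtain a linear rate that is asymptotically exact for constant step-sizes and is faster than the tight rate for contractive compressors. With any number of workers, the threshold shrinks by at most a factor $1.1$.
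\end{abstract}

\section{Introduction}

We study the finite-sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
when each update of SGD may carry only $k$ of the $d$ coordinates. A standard method sends the $k$ entries of largest magnitude and keeps the others in a memory, which is added to the next update \cite{seide,aji}. Its analyses \cite{stich18,alistarh,karimireddy,stich20} rest on the contraction property
\begin{equation}\label{eq:contraction}
\norm{u-\topk(u)}^2\le(1-\gamma)\norm u^2,\qquad \gamma\triangleq k/d .
\end{equation}

Subramaniam, Magesh and Veeravalli \cite{smv} combined this method with the stochastic Armijo search of Vaswani et al.\ \cite{armijo,vaswani}. Their algorithm, CSGD-ASSS, multiplies the step returned by the search by a scaling factor $a$. Their main theorem gives an $O(1/T)$ rate for convex and smooth objectives under interpolation, provided that
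\begin{equation}\label{eq:old}
a<\frac{\sigma\gamma}{2-\gamma}.
\end{equation}
Their simulations show that the algorithm can diverge without scaling. This leaves open how much scaling is needed.

The limits of \eqref{eq:contraction} are now well understood for constant step-sizes. Berg Thomsen, Taylor and Dieuleveut gave a tight analysis of error feedback over all contractive compressors, first for one worker \cite{tight1} and then for several \cite{tight2}. For one worker and a $\mu$-strongly convex, $L$-smooth objective, their optimal step-size is
\begin{equation}\label{eq:tightstep}
\frac{2}{L+\mu}\cdot\frac{1-\sqrt{1-\gamma}}{1+\sqrt{1-\gamma}}
=\frac{2}{L+\mu}\cdot\frac{\gamma}{(1+\sqrt{1-\gamma})^2}.
\end{equation}
For small $\gamma$, both \eqref{eq:old} and \eqref{eq:tightstep} are about $\gamma/4$ times their uncompressed counterparts $2\sigma$ and $2/(L+\mu)$. Better guarantees have been obtained under assumptions on the distribution of the gradient entries \cite{shi} or on the sparsity of the data \cite{rare}, and by changing the algorithm, for example through compressed momentum \cite{moayedikia} or acceleration with a known smoothness constant \cite{he,gao}.

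We keep the algorithm and the assumptions of \cite{smv}, and show that the correct factor for top-$k$ is $\gamma$ rather than $\gamma/4$. Memory feedback has long been likened to a delay \cite{karimireddy,stich20}. The obstacle to making this literal is that top-$k$ can withhold a given coordinate indefinitely. We remove the obstacle by following ranks instead of coordinates.

\subsection*{Our Contributions}
\begin{enumerate}
\item We prove that top-$k$ with memory satisfies the regret inequality of uncompressed gradient descent, with the squared steps multiplied by $\lceil d/k\rceil$. This holds for every input sequence.
\item We prove $O(1/T)$ convergence of CSGD-ASSS for all $a<2\kappa/\lceil d/k\rceil$, where $\kappa>\sigma$ is explicit (Theorem~\ref{thm:convex}). Convergence is linear on the same range if $f$ is strongly convex (Theorem~\ref{thm:strong}).
\item When $k$ divides $d$, we show that this threshold is exact for arbitrary sample orders. Under uniform sampling it is exact for constant step-sizes, and the smoothness-free threshold $2\sigma\gamma$ is optimal up to a factor $\min\{\frac1{1-\sigma},\frac2{1+\sigma}\}$ (Theorem~\ref{thm:lower}).
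\item We extend the convex result to the distributed algorithm, with $\lceil d/k\rceil$ replaced by $1.1\lceil d/k\rceil$ (Theorem~\ref{thm:dist} in the Appendix).
\end{enumerate}

\section{Preliminaries and Notation}

\subsection{Notation}
Norms are Euclidean, and $[n]=\{1,\dots,n\}$. The index used at time $t$ is $i_t$. \emph{Uniform sampling} means that the $i_t$ are independent and uniform on $[n]$. We write $E_t$ for expectation given $i_0,\dots,i_{t-1}$, and $\bar x_T=\frac1T\sum_{t=0}^{T-1}x_t$.

\subsection{The Compression Operator}
The operator $\topk$ keeps $k$ entries of largest magnitude and sets the others to zero. Our upper bounds allow any rule for ties. In the counterexamples, ties go to the lower index. Throughout,
\[
\tau\triangleq\lceil d/k\rceil .
\]

\subsection{Definitions}
\begin{definition}[Admissible problem]
Problem \eqref{eq:problem} is $L$-admissible if every $f_i$ is convex and $L$-smooth, and the interpolation condition holds: some $x^*$ satisfies $\nabla f_i(x^*)=0$ for all $i$. We write $f^*=f(x^*)$ and $R=\norm{x_0-x^*}$.
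\end{definition}
These are the hypotheses of \cite[Theorem 1]{smv}, with $L=L_{\max}$.

\subsection{Armijo Step-Size Search}
Fix $\sigma,\rho\in(0,1)$ and $\amax>0$. The search multiplies a trial step by $\rho$ until
\begin{equation}\label{eq:armijo}
f_{i_t}\big(x_t-\alpha_t\nabla f_{i_t}(x_t)\big)\le f_{i_t}(x_t)-\sigma\alpha_t\norm{\nabla f_{i_t}(x_t)}^2 .
\end{equation}
The first trial is $\amax$. For $t\ge1$ it may instead be the warm start $\min\{\omega\alpha_{t-1},\amax\}$, with $\omega\ge1$. By smoothness, every step up to $2(1-\sigma)/L$ is accepted. Hence
\begin{equation}\label{eq:range}
\amin\triangleq\min\{\amax,\,2\rho(1-\sigma)/L\}\le\alpha_t\le\amax .
\end{equation}
As in \cite{smv}, our upper bounds use only \eqref{eq:armijo} and \eqref{eq:range}. If $\amax\le2(1-\sigma)/L$, the search always returns $\amax$, so constant step-sizes are a special case.

The search enters the threshold through the constant
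\begin{equation}\label{eq:kappa}
\kappa\triangleq\frac1\lambda+\max\Big\{0,\ \max_{0<y\le1}\Big(1-\frac{1-\sigma}{y}-\frac{y}{2\lambda}\Big)\Big\},
\qquad \lambda\triangleq\amax L .
\end{equation}
Taking $y=1$ gives $\kappa\ge\sigma+\frac1{2\lambda}$, and $\kappa\to\sigma$ as $\lambda\to\infty$. For $\sigma\le\frac12$ the formula reduces to $\kappa=\max\{\frac1\lambda,\sigma+\frac1{2\lambda}\}$. In the constant step-size case $\lambda\le2(1-\sigma)$, the AM--GM inequality gives $\kappa=1/\lambda$.

\section{Compressed SGD with Adaptive Step-Size}

\subsection{The CSGD-ASSS Algorithm}
Algorithm~\ref{alg:main} is the method of \cite{smv}. We call $v_t$ the input to the memory and $g_t$ its output.

\begin{algorithm}
\caption{CSGD-ASSS \cite{smv}}\label{alg:main}
\begin{algorithmic}[1]
\State $m_0=0$
\For{$t=0,1,\dots$}
\State Choose $i_t$ and find $\alpha_t$ by Armijo search on $f_{i_t}$ at $x_t$
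\State $v_t=a\alpha_t\nabla f_{i_t}(x_t)$
\State $u_t=m_t+v_t$,\quad $g_t=\topk(u_t)$\label{step:compress}
\State $x_{t+1}=x_t-g_t$,\quad $m_{t+1}=u_t-g_t$\label{step:update}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Memory as a Delay Line}
List the magnitudes of the entries of $m_t$ in decreasing order. Sorting is nonexpansive, so adding $v_t$ changes this list by a vector of norm at most $\norm{v_t}$. Compression then deletes the first $k$ entries and moves the others forward by $k$ places. The magnitude of each transmitted entry is therefore a sum of at most $\tau$ increments, and no increment is used twice. We show in the Appendix that this yields
\begin{equation}\label{eq:regret}
2\sum_{t=0}^{T-1}\ip{v_t}{x_t-x}\le\norm{x_0-x}^2+\tau\sum_{t=0}^{T-1}\norm{v_t}^2
\end{equation}
for every $x\in\mathbb R^d$ and every sequence of inputs. For $\tau=1$ this is the usual inequality for gradient descent.

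\subsection{Convergence Analysis}

We begin with the convex case.

\begin{theorem}[CSGD-ASSS convex]\label{thm:convex}
Let the problem be $L$-admissible, let $0<a<2\kappa/\tau$, and set
\[
\delta\triangleq a\,\amin\Big(2-\frac{a\tau}{\kappa}\Big).
\]
\begin{enumerate}
\item[(i)] For every sequence of indices, $\sum_{t\ge0}\big(f_{i_t}(x_t)-f_{i_t}(x^*)\big)\le R^2/\delta$.
\item[(ii)] Under uniform sampling, $x_t$ converges almost surely to a minimizer of $f$, and for every $T\ge1$,
\begin{equation}\label{eq:rate}
E[f(\bar x_T)]-f^*\le\frac{R^2}{\delta T}.
\end{equation}
\end{enumerate}
Since $\kappa>\sigma$, both parts also hold with $\sigma$ in place of $\kappa$. The range $a<2\sigma/\tau$ requires no knowledge of $L$.
\end{theorem}

\begin{remark}
After its free parameters are optimized, \cite[Theorem 1]{smv} is \eqref{eq:rate} with $\kappa$ replaced by $\sigma$ and $\tau$ replaced by $4d/k-2$. Theorem~\ref{thm:convex} is therefore strictly stronger for every $k$ and $d$. At $a=\kappa/\tau$, our bound is $\tau R^2/(\kappa\amin T)$. When $k$ divides $d$, it depends on $k$ and $T$ only through the number $kT$ of transmitted entries, so compression costs nothing in this measure.
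\end{remark}

Strong convexity gives a linear rate on the same range of $a$. In part (i) below, no individual $f_i$ needs to be strongly convex.

\begin{theorem}[CSGD-ASSS strongly convex]\label{thm:strong}
Let the problem be $L$-admissible.
\begin{enumerate}
\item[(i)] Let $f$ be $\mu$-strongly convex and let $\theta\triangleq a\tau/(2\kappa)\in(0,1)$. Under uniform sampling,
\[
E\norm{x_T-x^*}^2\le\frac{9R^2}{1-\theta}\Big(1-\frac{1-\theta}{(a\amin\mu)^{-1}+4\tau}\Big)^T .
\]
\item[(ii)] Let every $f_i$ be $\mu$-strongly convex, and use the constant step-size
\[
a\alpha_t=\eta\triangleq\frac{2}{\tau(L+\mu)}\cdot\frac{\sqrt K}{\sqrt K+\sqrt2},
\qquad K\triangleq\frac{(L+\mu)^2}{4\mu L}.
\]
Then, for every sequence of indices,
\[
\norm{x_T-x^*}^2\le(5+3\sqrt K)\Big(1-\frac1{\tau(\sqrt K+\sqrt2)^2}\Big)^TR^2 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Let $k$ divide $d$. As $L/\mu\to\infty$, the contraction factor in (ii) is $1-(4+o(1))\gamma\mu/L$. With any step-size $\eta$, the factor on $\frac\mu2\norm x^2$, started on a coordinate axis, is $(1-\eta\mu)^2$. Thus (ii) improves the exponent attainable with the step-size \eqref{eq:tightstep} by an asymptotic factor of at least $(1+\sqrt{1-\gamma})^2$. This is consistent with the tightness in \cite{tight1}, which is over all contractive compressors.
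\end{remark}

\begin{remark}
Theorems~\ref{thm:convex}, \ref{thm:strong} and \ref{thm:dist} cover the layer-wise compression used in the experiments of \cite{smv}. One applies Lemma~\ref{lem:chains} to each layer, with $\tau$ the largest of the layer ratios $\lceil d_j/k_j\rceil$. They also cover best rank-$r$ approximation of $d_1\times d_2$ matrices, with $\tau=\lceil\min\{d_1,d_2\}/r\rceil$. In that case singular values replace sorted magnitudes in Lemma~\ref{lem:chains}, and von Neumann's trace inequality replaces the rearrangement inequality.
\end{remark}

\section{The Necessity of the Scaling Condition}

The next theorem shows how the algorithm fails beyond the range of Theorem~\ref{thm:convex}.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix the search parameters and an integer $\tau\ge1$. In (i), (ii) and (iv), $k$ and $L$ are arbitrary and $d=\tau k$.
\begin{enumerate}
\item[(i)] If $a\ge2\kappa/\tau$, there are an $L$-admissible problem and an eventually cyclic order such that
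$\inf_t\big(f_{i_t}(x_t)-f_{i_t}(x^*)\big)>0$. If $a>2\kappa/\tau$, then also $\lim_Tf(\bar x_T)>f^*$.
\item[(ii)] If $\lambda\le2(1-\sigma)$ and $a>2\kappa/\tau$, there is an $L$-admissible problem with $n=1$ and $\lim_Tf(\bar x_T)>f^*$.
\item[(iii)] Suppose that
\[
a>\frac{2\sigma}{\tau}\min\Big\{\frac1{1-\sigma},\frac2{1+\sigma}\Big\}.
\]
Then there are $L,R,c_0>0$ with the following property. For every sufficiently large $T$, some $L$-admissible problem with $d/k=\tau$ and initial distance $R$ has $E[f(\bar x_T)]-f^*\ge c_0$ under uniform sampling.
\item[(iv)] Let $0<\mu\le L/(4\tau^2)$. For every constant step-size, there are a $\mu$-strongly convex, $L$-smooth function ($n=1$) and a point $x_0\ne x^*$ such that either $x_t\not\to x^*$, or
$\norm{x_T-x^*}^2\ge\big(1-\frac{4\mu}{\tau L}\big)^TR^2$ for all $T$.
\end{enumerate}
\end{theorem}

Let $k$ divide $d$. By part (i), the sampled excess losses are summable for all problems and all orders \emph{if and only if} $a<2\kappa k/d$. By part (ii), the threshold for a constant step-size $\eta=a\amax$ is exactly $2k/(dL)$, also under uniform sampling. Part (iv) shows that the constant $4$ in the rate $1-(4+o(1))\gamma\mu/L$ is optimal.

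Part (iii) concerns guarantees of the form given in \cite{smv}, where the range of $a$ does not involve $L$, and the bound depends on $n$, $k$ and $d$ only through $\gamma$. The size of the example grows with $T$. For $\sigma=0.1$ and $\gamma=1\%$, condition \eqref{eq:old} allows $a$ up to about $0.0005$. Theorem~\ref{thm:convex} allows every $a<0.002$, and no such guarantee exists for $a\ge0.00223$. Since the minimum in (iii) is at most $3/2$, the choice $a=3\sigma$ used in the experiments of \cite{smv} has no guarantee of this form for any integer $d/k\ge2$.

\section{Conclusion}
Sorting turns the memory of top-$k$ into a delay line. This gives the exact scaling threshold of CSGD-ASSS for arbitrary sample orders, and the exact step-size threshold of top-$k$ SGD with memory, when $k$ divides $d$. The resulting convex bound has the same order in $T$ and $d/k$ as that of \cite{smv}, with a wider range of validity and a smaller constant. We have not determined the exact threshold in three cases: uniform sampling with $\lambda>2(1-\sigma)$, ratios $d/k$ that are not integers, and more than one worker.

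\newpage
\begin{center}{\huge Appendix}\end{center}

\section{Mathematical Preliminaries}

We use two standard inequalities \cite[Theorems 2.1.5 and 2.1.12]{nesterov}. A convex, $L$-smooth function $F$ satisfies
\begin{equation}\label{eq:smooth}
F(w)\ge F(w')+\ip{\nabla F(w')}{w-w'}+\frac1{2L}\norm{\nabla F(w)-\nabla F(w')}^2
\end{equation}
for all $w,w'$. If $F$ is also $\mu$-strongly convex, with minimizer $x^*$, then
\begin{equation}\label{eq:sector}
\ip{\nabla F(x)}{x-x^*}\ge\frac{\mu L}{L+\mu}\norm{x-x^*}^2+\frac1{L+\mu}\norm{\nabla F(x)}^2 .
\end{equation}

\begin{lemma}\label{lem:align}
On an $L$-admissible problem, every step of CSGD-ASSS satisfies
\[
\ip{v_t}{x_t-x^*}\ge\frac\kappa a\norm{v_t}^2
\qquad\text{and}\qquad
\ip{v_t}{x_t-x^*}\ge a\amin\big(f_{i_t}(x_t)-f_{i_t}(x^*)\big).
\]
\end{lemma}

\begin{proof}
The second inequality follows from convexity and \eqref{eq:range}. For the first, put $F=f_{i_t}-f_{i_t}(x^*)$, $x=x_t$, $\alpha=\alpha_t$, $h=\nabla F(x)$, $z=x-\alpha h$ and $h'=\nabla F(z)$. Applying \eqref{eq:smooth} to the pairs $(x^*,x)$ and $(x,x^*)$ gives
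\begin{equation}\label{eq:al1}
\ip h{x-x^*}\ge F(x)+\frac{\norm h^2}{2L}\ge\frac{\norm h^2}{L}.
\end{equation}
Fix $y\in(0,1]$. Apply \eqref{eq:smooth} to $(z,x)$ with weight $1-y$ and to $(z,x^*)$ with weight $y$. Since $(1-y)\norm{h'-h}^2+y\norm{h'}^2\ge y(1-y)\norm h^2$, we obtain
\[
F(z)\ge(1-y)\big(F(x)-\alpha\norm h^2\big)+\frac{y(1-y)}{2L}\norm h^2 .
\]
By \eqref{eq:armijo}, the left side is at most $F(x)-\sigma\alpha\norm h^2$. Solving for $F(x)$ and substituting in \eqref{eq:al1} gives
\begin{equation}\label{eq:al2}
\ip h{x-x^*}\ge\Big[\Big(1-\frac{1-\sigma}y\Big)\alpha+\frac{2-y}{2L}\Big]\norm h^2 .
\end{equation}
Now use $1/L\ge\alpha/\lambda$ in \eqref{eq:al1} and \eqref{eq:al2}, and maximize over $y$. The result is $\ip h{x-x^*}\ge\kappa\alpha\norm h^2$. Multiplying by $a\alpha$ finishes the proof.
\end{proof}

In the next two lemmas, $v_0,\dots,v_{T-1}$ are arbitrary vectors, $m_0=0$, and $u_t,g_t,m_t$ follow Steps~\ref{step:compress} and \ref{step:update} of Algorithm~\ref{alg:main}. For the analysis, we continue the recursion with $v_t=0$ for $t\ge T$. This does not affect the first $T$ steps, and it empties the memory within $\tau$ further steps. As $g_t$ and $m_{t+1}$ are orthogonal,
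\begin{equation}\label{eq:pyth}
\norm{u_t}^2=\norm{g_t}^2+\norm{m_{t+1}}^2,
\qquad\text{and hence}\qquad
\sum_{t\ge T}\norm{g_t}^2=\norm{m_T}^2 .
\end{equation}

A \emph{chain ending at time $s\ge0$} is a real sequence $(z_0,\dots,z_\tau)$ with $z_0=0$. For $l\in[\tau]$, its \emph{link} $(z_{l-1},z_l)$ is assigned the time $s-\tau+l$.

\begin{lemma}[Delay line]\label{lem:chains}
There is a family of chains, $k$ of them ending at each time $s\ge0$, with the following properties. Links at negative times are zero. The sum of $z_\tau^2$ over the chains ending at $s$ is $\norm{g_s}^2$. For every $t\ge0$, with $\sum_{(t)}$ denoting the sum over all links at time $t$,
\begin{equation}\label{eq:links}
\sum_{(t)}z_{l-1}^2=\norm{m_t}^2,\qquad
\sum_{(t)}(z_l-z_{l-1})^2\le\norm{v_t}^2,\qquad
\sum_{(t)}(z_l+z_{l-1})^2\ge\norm{u_t+m_t}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $U_{t,j}$ be the $j$th largest magnitude of an entry of $u_t$. Set $U_{t,j}=0$ if $j>d$ or $t<0$. Compression removes the $k$ largest entries, so the $j$th largest magnitude in $m_t$ is $U_{t-1,j+k}$. For $s\ge0$ and $j\in[k]$, define a chain ending at $s$ by
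\[
z_l=U_{s-\tau+l,\ j+(\tau-l)k},\qquad 0\le l\le\tau .
\]
We have $z_0=0$ because $j+\tau k>d$, and links at negative times are zero. Also $z_\tau=U_{s,j}$, which gives the statement about $g_s$.

Each $j'\in[\tau k]$ has a unique representation $j'=j+(\tau-l)k$ with $j\in[k]$ and $l\in[\tau]$. The links at time $t\ge0$ are therefore exactly the pairs
\[
(U_{t-1,j'+k},\,U_{t,j'}),\qquad j'\in[\tau k].
\]
They match the sorted magnitudes of $m_t$ with those of $u_t$. Hence $\sum_{(t)}z_{l-1}^2=\norm{m_t}^2$ and $\sum_{(t)}z_l^2=\norm{u_t}^2$. By the rearrangement inequality, $\sum_{(t)}z_{l-1}z_l\ge\ip{m_t}{u_t}$. Expanding the squares and using $v_t=u_t-m_t$ proves \eqref{eq:links}.
\end{proof}

\begin{lemma}\label{lem:gain}
For $\beta\in(0,1]$, let $B=\tau\beta^{-(\tau-1)}\sum_{t<T}\beta^{-t}\norm{v_t}^2$. Then
\begin{align}
\sum_{t<T}\beta^{-t}\big(\norm{u_t}^2-\norm{m_t}^2\big)
&\le\sum_{t<T}\beta^{-t}\norm{g_t}^2+\beta^{-T}\norm{m_T}^2\le B,\label{eq:gain}\\
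\sum_{t<T}\beta^{-t}\norm{m_t}^2&\le\frac{\tau-1}2B .\label{eq:mem}
\end{align}
\end{lemma}

\begin{proof}
For a chain ending at $s$, put $D=\sum_{l=1}^\tau(z_l-z_{l-1})^2$. Its links have times in $[s-\tau+1,s]$. By \eqref{eq:links},
\[
\sum_{\text{chains}}\beta^{-s}D\le\beta^{-(\tau-1)}\sum_{t<T}\beta^{-t}\norm{v_t}^2=\frac B\tau .
\]
The Cauchy--Schwarz inequality gives $z_l^2\le lD$. Taking $l=\tau$ and summing over chains yields $\sum_{s\ge0}\beta^{-s}\norm{g_s}^2\le B$. With \eqref{eq:pyth}, this proves the second inequality in \eqref{eq:gain}. The first follows by summing
\[
\beta^{-t}\big(\norm{u_t}^2-\norm{m_t}^2\big)\le\beta^{-t}\norm{g_t}^2+\beta^{-t-1}\norm{m_{t+1}}^2-\beta^{-t}\norm{m_t}^2 .
\]
Finally, each chain contributes at most $\beta^{-s}\sum_{l=1}^\tau z_{l-1}^2\le\beta^{-s}\frac{\tau(\tau-1)}2D$ to the left side of \eqref{eq:mem}.
\end{proof}

\section{Proofs for the CSGD-ASSS Algorithm}

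As in \cite{mania,stich18,smv}, we use the perturbed iterate $\hat x_t=x_t-m_t$. It satisfies $\hat x_0=x_0$ and $\hat x_{t+1}=\hat x_t-v_t$. Since $2\ip{v_t}{m_t}+\norm{v_t}^2=\norm{u_t}^2-\norm{m_t}^2$, for every $x$ we have
\begin{equation}\label{eq:identity}
\norm{\hat x_{t+1}-x}^2=\norm{\hat x_t-x}^2-2\ip{v_t}{x_t-x}+\norm{u_t}^2-\norm{m_t}^2 .
\end{equation}
Summing over $t<T$ and applying \eqref{eq:gain} with $\beta=1$ proves \eqref{eq:regret}.

\subsection{Proof of Theorem~\ref{thm:convex}}
\begin{proof}
Inequality \eqref{eq:regret} at $x=x^*$ and the first part of Lemma~\ref{lem:align} give
\begin{equation}\label{eq:P}
\Big(2-\frac{a\tau}\kappa\Big)\sum_{t<T}\ip{v_t}{x_t-x^*}\le R^2
\end{equation}
for every $T$. The second part of Lemma~\ref{lem:align} now proves (i). Under uniform sampling, $E_t[f_{i_t}(x_t)-f_{i_t}(x^*)]=f(x_t)-f^*$. Thus $E\sum_{t\ge0}(f(x_t)-f^*)\le R^2/\delta$. Jensen's inequality gives \eqref{eq:rate}, and $f(x_t)\to f^*$ almost surely.

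It remains to show that the iterates converge. By interpolation, every minimizer $x'$ of $f$ minimizes every $f_i$, so the preceding argument applies with $x'$ in place of $x^*$. On every sample path, the nonnegative series $\sum_t\ip{v_t}{x_t-x'}$ and $\sum_t\norm{v_t}^2$ therefore converge. By Lemma~\ref{lem:gain}, so do $\sum_t\norm{g_t}^2$ and $\sum_t\norm{m_t}^2$. In particular, $m_t\to0$. From \eqref{eq:pyth} and \eqref{eq:identity},
\[
\norm{\hat x_T-x'}^2=\norm{x_0-x'}^2-2\sum_{t<T}\ip{v_t}{x_t-x'}+\sum_{t<T}\norm{g_t}^2+\norm{m_T}^2 .
\]
Hence $\norm{x_T-x'}$ converges for every minimizer $x'$, and the iterates are bounded. Almost surely, every cluster point is a minimizer. Taking $x'$ to be a cluster point shows that $x_T\to x'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}
Both parts follow from one lemma.

\begin{lemma}\label{lem:linear}
Let $p>0$ and $\Delta\in(0,1)$. Suppose that, for all $t$,
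\begin{equation}\label{eq:hyp}
2E_t\ip{v_t}{x_t-x^*}\ge p\norm{x_t-x^*}^2+\frac\tau{1-\Delta}E_t\norm{v_t}^2 .
\end{equation}
Then $E\norm{x_T-x^*}^2\le(1+4/\Delta)\beta^TR^2$, where $\beta=1-(1/p+2\tau/\Delta)^{-1}$.
\end{lemma}

\begin{proof}
Put $r_t=\norm{\hat x_t-x^*}^2$ and $\nu=\Delta/(2\tau)$. Since $(1-\beta)^{-1}=1/p+1/\nu$, the Cauchy--Schwarz inequality gives
\[
(1-\beta)r_t\le p\norm{x_t-x^*}^2+\nu\norm{m_t}^2 .
\]
Combining this with \eqref{eq:identity} and \eqref{eq:hyp},
\[
Er_{t+1}\le\beta Er_t+E\Big[\norm{u_t}^2-\norm{m_t}^2+\nu\norm{m_t}^2-\frac\tau{1-\Delta}\norm{v_t}^2\Big].
\]
Multiply by $\beta^{-t}$, sum over $t<T$, and apply Lemma~\ref{lem:gain} to obtain
\[
\beta^{-(T-1)}Er_T\le\beta R^2-\Big(\frac{\beta^{\tau-1}}{1-\Delta}-1-\frac{\nu(\tau-1)}2\Big)E[B].
\]
As $1-\beta\le\nu$, we have $\beta^{\tau-1}\ge1-\Delta/2\ge(1-\Delta)(1+\Delta/2)$. The factor in parentheses is therefore at least $\Delta/4$. By \eqref{eq:gain}, $B\ge\beta^{-(T-1)}\norm{m_T}^2$, so
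\[
E\Big[r_T+\frac\Delta4\norm{m_T}^2\Big]\le\beta^TR^2 .
\]
The claim follows from $\norm{x_T-x^*}^2\le(1+4/\Delta)\big(r_T+\frac\Delta4\norm{m_T}^2\big)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
(i) Each $\ip{\nabla f_i(x_t)}{x_t-x^*}$ is nonnegative, so
\[
E_t\ip{v_t}{x_t-x^*}\ge a\amin\ip{\nabla f(x_t)}{x_t-x^*}\ge a\amin\mu\norm{x_t-x^*}^2 .
\]
Lemma~\ref{lem:align} also gives $E_t\ip{v_t}{x_t-x^*}\ge\frac\tau{2\theta}E_t\norm{v_t}^2$. Add these bounds with weights $1-\theta$ and $1+\theta$, and use $\frac{1+\theta}{2\theta}\ge\frac2{1+\theta}$. This gives \eqref{eq:hyp} with $p=(1-\theta)a\amin\mu$ and $\Delta=(1-\theta)/2$. Lemma~\ref{lem:linear} yields the stated bound.

(ii) Fix the sequence of indices, so that no expectations are needed. Let $\Delta=\sqrt2/(\sqrt K+\sqrt2)$, so that $\eta=\frac{2(1-\Delta)}{\tau(L+\mu)}$. Multiplying \eqref{eq:sector} by $2\eta$ gives \eqref{eq:hyp} with $p=(1-\Delta)/(\tau K)$. Then $1/p+2\tau/\Delta=\tau(\sqrt K+\sqrt2)^2$ and $1+4/\Delta=5+2\sqrt{2K}\le5+3\sqrt K$.
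\end{proof}

\section{Proof of the Lower Bounds}

Cycles are a known way to certify non-convergence of first-order methods; see \cite{goujaud,tight1}. All of our cycles come from one construction, in which $\tau$ blocks of coordinates are transmitted in turn.

\subsection{A Periodic Orbit}
Let $\eta>0$ and $\ell=\eta\tau/2$. Let $q\ge2$ be a power of two, and let $k'$ be a multiple of $q-1$. Take the rows of a Sylvester--Hadamard matrix of order $q$, delete the all-ones column, repeat each remaining column $k'/(q-1)$ times, and normalize. This gives unit vectors $G_c\in\mathbb R^{k'}$, indexed by $c$ modulo $q$, with entries $\pm1/\sqrt{k'}$ and
\[
\sum_cG_c=0,\qquad\ip{G_c}{G_{c'}}=-\frac1{q-1}\quad(c\ne c').
\]
Define $X_c=-\frac{2\ell}q\sum_{j=0}^{q-1}jG_{c+j}$. Direct calculation gives
\begin{equation}\label{eq:polygon}
\sum_cX_c=0,\qquad X_{c+1}=X_c-\eta\tau G_c,\qquad
\ip{G_{c+j}}{X_c}=\ell\Big(1-\frac{2j}{q-1}\Big)\quad(0\le j<q).
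\end{equation}
For $q=2$, all entries of $G_0$ are positive, $G_1=-G_0$, and $X_0=-X_1=\ell G_0$.

Split $\mathbb R^{\tau k'}$ into consecutive blocks $x^{[1]},\dots,x^{[\tau]}$ of size $k'$. Given $\epsilon\ge0$ and $w\ge1$, start from
\[
x_0^{[b]}=\epsilon G_0+X_0+b\,w\eta\,G_0,\qquad b\in[\tau].
\]
Call $x$ \emph{regular} if each block is at its initial value or at one of the points $\epsilon G_0+X_c$. For regular $x$, let block $b$ of the vector $\pi(x)$ be $wG_0$ in the first case and $G_c$ in the second.

\begin{lemma}\label{lem:orbit}
Run Steps~\ref{step:compress} and \ref{step:update} with $\mathrm{top}_{k'}$ and $m_0=0$. Suppose that $v_t=\eta\pi(x_t)$ whenever $x_t$ is regular. Then all iterates are regular, and block $b$ is transmitted exactly at the times $b-1+j\tau$, $j\ge0$. Its first transmission moves it to $\epsilon G_0+X_0$, and each later one moves it from $\epsilon G_0+X_c$ to $\epsilon G_0+X_{c+1}$. In particular, $\bar x_T^{[b]}\to\epsilon G_0$.
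\end{lemma}

\begin{proof}
We use induction on $t$. A block of $x_t$ changes only when it is transmitted, so its input is constant between transmissions. At time $b-1<\tau$, the entries of $u_t$ in blocks $b,\dots,\tau$ have magnitude $bw\eta/\sqrt{k'}$, and all other entries are smaller. The tie rule selects block $b$, which moves to $\epsilon G_0+X_0$.

At any time $t\ge\tau$, the blocks have accumulated $1,2,\dots,\tau$ inputs in some order, each with entries of magnitude $\eta/\sqrt{k'}$. The block with $\tau$ inputs is selected. Its output is $\eta\tau G_c$, so by \eqref{eq:polygon} it advances to the next point. The limit of the averages follows from $\sum_cX_c=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
In parts (i)--(iii), write $\alpha=\amax$ and take $\eta=a\alpha$ and $w=1$. We will check that the search accepts $\alpha$ at every step, so warm starts make no difference.

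We use the following smoothing. If $P$ is a polytope containing $0$, then
\begin{equation}\label{eq:moreau}
S_P(x)=\max_{p\in P}\Big(\ip px-\frac{\norm p^2}{2L}\Big)
\end{equation}
is convex and nonnegative, and it vanishes at $0$. Its gradient is the projection of $Lx$ onto $P$. Hence $S_P$ is $L$-smooth, and $\nabla S_P(x)=p$ exactly when $p$ maximizes $\ip{\cdot}{x-p/L}$ over $P$. Any finite family of such functions is $L$-admissible, with $x^*=0$ and $f^*=0$.

\begin{proof}[Proof of (i)]
Take $q=2$, $k'=k$ and $\epsilon=\ell-\alpha\kappa$. Then $\epsilon\ge0$, with strict inequality if $a>2\kappa/\tau$. Along the orbit of Lemma~\ref{lem:orbit}, $\pi(x_t)$ takes $2\tau$ values $p_1,\dots,p_{2\tau}$, each of squared norm $\tau$. It runs through them cyclically from time $\tau$ on. Let $f_i$ be \eqref{eq:moreau} for the segment $[0,p_i]$, that is,
\[
f_i(x)=\alpha\tau\,\phi\Big(\frac{\ip{p_i}x}{\alpha\tau}\Big),\qquad
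\phi(r)=\max_{0\le\vartheta\le1}\Big(\vartheta r-\frac{\vartheta^2}{2\lambda}\Big).
\]
Choose $i_t$ so that $p_{i_t}=\pi(x_t)$.

At a regular point, each block contributes at least $\ell-\epsilon=\alpha\kappa$ to $\ip{\pi(x_t)}{x_t}$. The argument $r$ of $\phi$ therefore satisfies $r\ge\kappa\ge1/\lambda$. It follows that $\phi(r)=r-\frac1{2\lambda}$ and $\nabla f_{i_t}(x_t)=\pi(x_t)$. The Armijo condition for $\alpha$ is $\phi(r-1)\le\phi(r)-\sigma$, or equivalently
\[
\vartheta(r-1)-\frac{\vartheta^2}{2\lambda}\le r-\frac1{2\lambda}-\sigma\qquad\text{for all }\vartheta\in[0,1].
\]
For $\vartheta=1$ this holds because $\sigma<1$. For $\vartheta=1-y$ with $0<y\le1$, it reads
\[
r\ge\frac1\lambda+1-\frac{1-\sigma}y-\frac y{2\lambda},
\]
which follows from $r\ge\kappa$. Thus $v_t=\eta\pi(x_t)$, and Lemma~\ref{lem:orbit} applies.

The Armijo condition and $f_{i_t}\ge0$ give $f_{i_t}(x_t)\ge\sigma\alpha\tau$ for every $t$. Moreover, $\bar x_T\to\epsilon\pi(x_0)$. If $\epsilon>0$, then $f_{i_0}$ is positive at this limit, and so is $f$.
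\end{proof}

\begin{proof}[Proof of (ii)]
Here $\kappa=1/\lambda$, and $\alpha$ is always accepted. Use the orbit of part (i), for which $\epsilon>0$ and $\ell-\epsilon=1/L$. Let
\[
f(x)=\sum_{b=1}^\tau\psi\big(\ip{G_0}{x^{[b]}}\big),\qquad
\psi(\xi)=\max_{|\vartheta|\le1}\Big(\vartheta\xi-\frac{\vartheta^2}{2L}\Big).
\]
This function has the form \eqref{eq:moreau}. At regular points, $|\ip{G_0}{x^{[b]}}|\ge1/L$ for all $b$, so $\nabla f(x)=\pi(x)$. Lemma~\ref{lem:orbit} gives $f(\bar x_T)\to\tau\psi(\epsilon)>0$.
\end{proof}

\begin{proof}[Proof of (iii)]
Under uniform sampling we cannot match the function to the iterate. Instead, all components will share the gradient $\pi(x)$ on the blocks. Each will also have a direction of its own, which makes the Armijo test succeed.

\emph{Parameters.} Put $A=a\tau=2\ell/\alpha$. We choose $\chi>0$ and $q$ so that
\begin{equation}\label{eq:margin}
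\min\Big\{\frac A2,\ 1+\chi,\ \chi+\frac{A-1}{q-1}\Big\}>\sigma(1+\chi).
\end{equation}
If $A>2\sigma/(1-\sigma)$, take $\chi$ slightly above $\sigma/(1-\sigma)$, and then take $q$ large. Otherwise $A>4\sigma/(1+\sigma)$, and we take $q=2$ and $\chi=(1-\sigma)/(1+\sigma)$. In that case $\sigma(1+\chi)=1-\chi<A/2$, which implies \eqref{eq:margin}. Let $\epsilon>0$ be small, as specified below, and put $L=2(1+\chi)/\epsilon$.

\emph{The problem.} Given $T$, let $n\ge2T^2$ be a power of two, and let $k'>n\tau/\chi$ be a multiple of $q-1$. Set $k=k'+n$ and $d=\tau k$. The coordinates consist of the $\tau$ blocks, a set $J$ of size $n$, and $(\tau-1)n$ unused coordinates. Outside the blocks, $x_0$ is zero. Thus $R=\norm{x_0}$ does not depend on $T$.

Let $h_1,\dots,h_n$ be orthonormal Hadamard vectors supported on $J$, with entries $\pm1/\sqrt n$ there. Define
\[
F_i(x)=\max\Big\{0,\ \sum_{b=1}^\tau\max_c\ip{G_c}{x^{[b]}}+\sqrt{\chi\tau}\,\ip{h_i}x\Big\}.
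\]
This is the support function of a polytope $P_i$ that contains $0$ and whose points have squared norm at most $(1+\chi)\tau$. Let $f_i=S_{P_i}$. By the choice of $L$,
\begin{equation}\label{eq:approx}
F_i-\tau\epsilon/4\le f_i\le F_i .
\end{equation}

\emph{The gradient.} Suppose that the blocks of $x$ are regular and that $\ip{h_i}x=0$. Put $p=\pi(x)+\sqrt{\chi\tau}\,h_i$, so that $\norm p^2=(1+\chi)\tau$. Let $x^\circ$ be obtained from $x$ by subtracting $\epsilon G_0$ from every block.

By \eqref{eq:polygon}, in each block of $x^\circ$ the vector $G_c$ selected by $\pi(x)$ has inner product at least $\ell$. This exceeds the inner product with every other $G_{c'}$ by at least $2\ell/(q-1)$. Both statements also hold for a block at its initial value, since adding a positive multiple of $G_0$ only favors $c=0$.

Each block of $x-p/L$ is within $2\epsilon$ of the corresponding block of $x^\circ$, and $\ip p{x-p/L}\ge\tau(\ell-2\epsilon)$. So if $4\epsilon<2\ell/(q-1)$, then $p$ maximizes $\ip\cdot{x-p/L}$ over $P_i$. Hence $\nabla f_i(x)=p$.

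\emph{The Armijo test.} Replace $x^\circ$ by $x^\circ-\alpha p$. In each block, the selected inner product falls by $\alpha$ and the others rise by $\alpha/(q-1)$. The maximum over $c$ therefore falls by at least $\min\{\alpha,(2\ell-\alpha)/(q-1)\}$, a quantity that may be negative. The term involving $h_i$ falls by $\alpha\chi\tau$. Since $F_i(x^\circ)\ge\tau\ell$,
\[
F_i(x^\circ)-F_i(x^\circ-\alpha p)\ge\alpha\tau\min\Big\{\frac A2,\ 1+\chi,\ \chi+\frac{A-1}{q-1}\Big\}.
\]
By \eqref{eq:margin}, this exceeds $\sigma\alpha\norm p^2$ by a positive amount independent of $\epsilon$ and $T$. Restoring the offset changes each value of $F_i$ by at most $\tau\epsilon$. Passing to $f_i$ costs at most a further $\tau\epsilon/4$, by \eqref{eq:approx}. We fix $\epsilon$, independently of $T$, so small that the gradient is $p$ and $\alpha$ is accepted.

\emph{The trajectory.} The indices $i_0,\dots,i_{T-1}$ are distinct with probability at least $1-T^2/(2n)\ge3/4$. On this event we argue by induction over $t<T$. Suppose that the blocks have followed Lemma~\ref{lem:orbit} so far, that the memory on $J$ is zero, and that the part of $x_t$ on $J$ lies in the span of $h_{i_0},\dots,h_{i_{t-1}}$. Then $\ip{h_{i_t}}{x_t}=0$, so
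\[
v_t=\eta\big(\pi(x_t)+\sqrt{\chi\tau}\,h_{i_t}\big).
\]
The entries of $u_t$ on $J$ have magnitude $\eta\sqrt{\chi\tau/n}$. Those on the blocks have magnitude at most $\eta\tau/\sqrt{k'}$, which is smaller. Therefore $\topk$ transmits all of $J$ and acts as $\mathrm{top}_{k'}$ on the blocks. This completes the induction.

The numbers $\ip{G_0}{\bar x_T^{[b]}}$ along this orbit do not depend on $n$ or $k'$, and they tend to $\epsilon$. For large $T$ they are all at least $\epsilon/2$. At least half of the indices $i$ are never sampled. For these, $\ip{h_i}{\bar x_T}=0$, so $f_i(\bar x_T)\ge\tau\epsilon/4$ by \eqref{eq:approx}. Hence $E[f(\bar x_T)]\ge\frac34\cdot\frac12\cdot\frac{\tau\epsilon}4$, which we take as $c_0$.
\end{proof}

\begin{proof}[Proof of (iv)]
Let $\eta$ be the constant step-size. If $f$ is a multiple of $\norm x^2$ and $x_0$ lies on a coordinate axis, the algorithm is plain gradient descent. For $\eta>2/L$, it diverges on $\frac L2\norm x^2$. For $\eta<2/(\tau L)$, each step on $\frac\mu2\norm x^2$ multiplies the squared distance by $(1-\eta\mu)^2\ge1-4\mu/(\tau L)$.

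Now let $2/(\tau L)\le\eta\le2/L$. Take $q=2$, $k'=k$, $\epsilon=0$ and $w=2\tau/(2\tau-1)$. Let $\psi_b$ have a continuous derivative that equals $\xi/\ell$ for $\xi\le\ell$ and has slope $1/(4b\ell)$ for $\xi>\ell$. Define
\[
f(x)=\frac1k\sum_{b=1}^\tau\sum_{j=1}^k\psi_b\big(\sqrt k\,x^{[b]}_j\big).
\]
The slopes of $\psi_b'$ are at most $1/\ell\le L$, and at least $1/(4\tau\ell)\ge L/(4\tau^2)\ge\mu$. So $f$ is $L$-smooth and $\mu$-strongly convex, with minimizer $0$. We have $\psi_b'(\pm\ell)=\pm1$ and
\[
\psi_b'(\ell+bw\eta)=1+\frac w{2\tau}=w .
\]
Thus $\nabla f=\pi$ at regular points. By Lemma~\ref{lem:orbit}, each block eventually alternates between $\ell G_0$ and $-\ell G_0$.
\end{proof}

\section{Distributed Compressed SGD with Armijo Step-Size Search}

\subsection{Algorithm}
In the distributed algorithm DCSGD-ASSS of \cite{smv}, the $n$ functions are split equally among $N$ workers. Worker $j$ samples uniformly from its own functions and runs the search at the common point $x_t$. It forms $v_t^{(j)}$, $u_t^{(j)}$, $g_t^{(j)}$ and $m_{t+1}^{(j)}$ as in Algorithm~\ref{alg:main}. The server sets $x_{t+1}=x_t-\frac1N\sum_jg_t^{(j)}$.

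\subsection{Results}
\begin{theorem}[DCSGD-ASSS convex]\label{thm:dist}
Let the problem be $L$-admissible, let $\Gamma=1.1\tau$, and let $0<a<2\kappa/\Gamma$. For every $N$ and $T$, DCSGD-ASSS satisfies
\[
E[f(\bar x_T)]-f^*\le\frac{R^2}{a\amin(2-a\Gamma/\kappa)\,T}.
\]
\end{theorem}

The distributed theorem of \cite{smv} has $4d/k-2$ in place of $\Gamma$ and $\sigma$ in place of $\kappa$. When $k$ divides $d$, giving every worker the function of Theorem~\ref{thm:lower}(ii) shows that $\Gamma$ cannot be taken below $\tau$.

The output of one worker need not be orthogonal to the memory of another, so \eqref{eq:gain} no longer suffices. We use the following variant of the discrete Wirtinger inequality \cite{ftt}.

\begin{lemma}\label{lem:wirtinger}
Let $C=\cot\frac1{2\tau}$ and $\xi=C\cot1>0$. Every chain satisfies
\[
\sum_{l=1}^\tau(z_l+z_{l-1})^2+2\xi z_\tau^2\le C^2\sum_{l=1}^\tau(z_l-z_{l-1})^2 .
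\]
\end{lemma}

\begin{proof}
Put $\varphi=1/\tau$ and $s_l=\sin(l\varphi)$, which is positive for $l\in[\tau]$. For $l\ge2$,
\[
2z_lz_{l-1}\le\frac{s_{l-1}}{s_l}z_l^2+\frac{s_l}{s_{l-1}}z_{l-1}^2 .
\]
Sum over $l$, using $z_0=s_0=0$, $s_{l-1}+s_{l+1}=2s_l\cos\varphi$ and $s_{\tau-1}/s_\tau=\cos\varphi-\sin\varphi\cot1$. This gives
\[
2\sum_{l=1}^\tau z_lz_{l-1}+(\sin\varphi\cot1)\,z_\tau^2\le\cos\varphi\sum_{l=1}^\tau(z_l^2+z_{l-1}^2).
\]
Multiply by $C^2+1$. Since $(C^2+1)\cos\varphi=C^2-1$ and $(C^2+1)\sin\varphi=2C$, rearranging gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Consider one worker, drop its superscript, and continue its inputs by zero from time $T$ on. Put $b_t=u_t+m_t=v_t+2m_t$. By \eqref{eq:pyth},
\[
\sum_{t\ge0}\ip{v_t}{b_t}=\sum_{t\ge0}\big(\norm{u_t}^2-\norm{m_t}^2\big)=\sum_{t\ge0}\norm{g_t}^2 .
\]
Summing Lemma~\ref{lem:wirtinger} over the chains of Lemma~\ref{lem:chains} therefore gives
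\begin{equation}\label{eq:worker}
\sum_{t\ge0}\norm{b_t+\xi v_t}^2
=\sum_{t\ge0}\big(\norm{b_t}^2+2\xi\norm{g_t}^2+\xi^2\norm{v_t}^2\big)
\le(C^2+\xi^2)\sum_{t<T}\norm{v_t}^2 .
\end{equation}

Let a tilde denote the average over workers. The perturbed iterate $\hat x_t=x_t-\tilde m_t$ satisfies $\hat x_{t+1}=\hat x_t-\tilde v_t$, so
\[
\norm{\hat x_{t+1}-x^*}^2=\norm{\hat x_t-x^*}^2-2\ip{\tilde v_t}{x_t-x^*}+\ip{\tilde v_t}{\tilde b_t}.
\]
By Jensen's inequality,
\[
4\xi\ip{\tilde v_t}{\tilde b_t}\le\norm{\tilde b_t+\xi\tilde v_t}^2\le\frac1N\sum_{j=1}^N\norm{b_t^{(j)}+\xi v_t^{(j)}}^2 .
\]
Since $C\le2\tau$,
\[
\frac{C^2+\xi^2}{4\xi}=\frac{C}{2\sin2}\le\frac\tau{\sin2}<1.1\tau=\Gamma .
\]
Summing over $t<T$ and applying \eqref{eq:worker} to each worker, we obtain
\[
2\sum_{t<T}\ip{\tilde v_t}{x_t-x^*}\le R^2+\frac\Gamma N\sum_{j=1}^N\sum_{t<T}\norm{v_t^{(j)}}^2 .
\]
Lemma~\ref{lem:align} holds for every worker. Its first part gives \eqref{eq:P} with $\Gamma$ and $\tilde v_t$ in place of $\tau$ and $v_t$. Its second part gives $E\ip{\tilde v_t}{x_t-x^*}\ge a\amin\big(E[f(x_t)]-f^*\big)$. Summing over $t$ and using the convexity of $f$ completes the proof.
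\end{proof}

\end{document}
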